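# INERTIA AND SIMPLICITY UNDER FORWARD-LOOKING LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vega-Redondo [1992] characterized the choice sets in which a myopic agent with imprecise perceptions keeps her status quo. This paper solves the same problem for a Bayesian agent who experiments optimally. There are $n$ actions, outcomes are observed without noise, utility lies in $[0,1]$, beliefs may be arbitrarily correlated, and the discount factor $\delta$ is fixed in $(0,1)$. Chernoff's Axiom is then the only restriction on inertia. But if her decisions to stay or move are strict by a margin $\gamma\le 1/2$, they are described by monotone Boolean formulas of depth $O(\log(1/\gamma)\log(n/\gamma))$. Conversely, every pattern described by such formulas of depth $D\geq1$ arises, for some prior, with margin $2^{-O(D)}$. If no more than $k$ alternatives are ever jointly needed to make her move, the margin that can be guaranteed for all $n$ is $(1-\delta)\delta^{k-1}$, up to an absolute constant.

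## 1. INTRODUCTION

Vega-Redondo [1992] studies an agent who knows the outcome of her status quo but perceives other actions only imprecisely. The aim of that paper and its static companion is to obtain simple and inertial behavior from optimization. It places the long-run behavior of a learning agent between two poles, status-quo optimality and full optimality, and compares their Revealed-Preference implications. On a finite set of actions, the first pole corresponds to the Chernoff and Expansion Axioms and the second to the Congruence Axiom.

This leaves out the agent for whom the dynamic model was built. She values the future, experiments for that reason, and may stop before she has learned everything. What patterns of inertia can she display? Is there still a sense in which they are simple? I answer both questions for a Bayesian agent with finitely many actions, noiseless observations, bounded utility, unrestricted beliefs, and a discount factor $\delta\in(0,1)$.

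Firstly, foresight removes the Expansion Axiom and puts nothing in its place. Chernoff's Axiom is necessary and sufficient, whatever the value of $\delta$ (Theorem 1). Axiomatically, the forward-looking agent is therefore less restricted than either pole.

Some of the patterns thus admitted can be sustained only by an agent who is almost indifferent. The main part of the paper asks which can be sustained with an appreciable margin. Suppose that up to $k$ alternatives may be jointly needed to make her leave the status quo. The margin that can be guaranteed, regardless of the number of actions, is then the weight of period $k$ in her objective, up to a factor of 400 (Theorem 2).

For an individual pattern, the attainable margin is governed by logical complexity. However intricate her beliefs, the agent's clear-cut decisions follow a shallow formula built with "and" and "or" from statements of the form "action $y$ is available" (Theorem 3). Conversely, every pattern described by such formulas is optimal for some prior, with a margin that is only exponentially small in their depth (Theorem 4). Thus, for fixed $\delta$, *the inverse of the attainable margin is quasi-polynomial in the number of actions if, and only if, the pattern has monotone formulas of quasi-polynomial size*. No limit is placed on the agent's power of computation. The simplicity comes from discounting.

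The paper is connected to two strands of literature.

One is optimal experimentation. With independent outcomes, the index theorems of Gittins [1979] and Weitzman [1979] imply that each alternative can be compared separately with the status quo, so Expansion survives. Correlated outcomes are studied by Aghion, Bolton, Harris & Jullien [1991] and Callander [2011], among others. The empirical content of learning and search is examined by Shmaya & Yariv [2016], de Oliveira & Lamba [2025] and Sato & Shirakawa [2026], for data of a different kind. The closest precedent for Theorem 1 is Chen & Waggoner [2016], who use parity constructions to produce complementarities among signals in a static decision problem.

The other strand is the theory of computation, from which I borrow three ideas. The first is the secret sharing of Ito, Saito & Nishizeki [1987]. The second is the sparse sampling of Kearns, Mansour & Ng [2002]. The third is that of testing a formula along one path, as in Karchmer & Wigderson [1990] and in the work on rational proofs (Azar & Micali [2012], Guo, Hubáček, Rosen & Vald [2014]). Zhu, Huang & Russell [2023] study the circuit complexity of optimal values as functions of the state, whereas the argument here is the choice set. I know of no earlier two-sided link between the strictness of optimal experimentation and the complexity of the behavior it produces.

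Section 2 describes the model and Section 3 gives the axiomatic characterization. Section 4 introduces margins, and Section 5 relates them to simplicity. The proofs of the theorems are collected in an Appendix.

## 2. A BRIEF DESCRIPTION OF THE MODEL

Let $X$ be a set of $n\ge2$ actions. An outcome function $\psi:X\to[0,1]$ assigns an outcome to each of them. Outcomes are measured in von Neumann-Morgenstern utility. This is only a change of units for any continuous and strictly increasing utility function, so risk aversion is allowed.

**Definition 1:** *An **environment** consists of a true outcome function $\hat\psi$ and, for each status quo $x\in X$, a perception $\lambda_x$. The latter is a Borel probability measure on $[0,1]^X$ under which $\psi(x)=\hat\psi(x)$ almost surely. The environment has a **common prior** if there is a finitely supported $\lambda$ with $\lambda(\hat\psi)>0$ such that $\lambda_x=\lambda(\,\cdot\mid\psi(x)=\hat\psi(x))$ for all $x$.*

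An agent with status quo $x$ faces a fixed choice set $\Gamma\ni x$. At each date $t=1,2,\dots$ she chooses $x_t\in\Gamma$, observes its outcome, and updates by Bayes Rule. For $|\Gamma|\ge2$, her *gain from moving* is

$$G(x,\Gamma)=\sup\ E_{\lambda_x}\Big[(1-\delta)\sum_{t\ge1}\delta^{t-1}\psi(x_t)\Big]-\hat\psi(x),\tag{1}$$

where the supremum is over strategies with $x_1\ne x$. Repeating $x$ teaches her nothing. Hence staying at $x$ forever is optimal exactly when $G(x,\Gamma)\le0$ or $\Gamma=\{x\}$. In that case $x$ is called *stationary* in $\Gamma$.

**Definition 2:** *A **pattern of behavior** $\eta$ assigns a subset $\eta(\Gamma)\subseteq\Gamma$ to each non-empty $\Gamma\subseteq X$, with $\eta(\{x\})=\{x\}$. An environment **rationalizes** $\eta$ if, for every $\Gamma$, the set of stationary actions is $\eta(\Gamma)$.*

With a common prior, let $\eta^*(\Gamma)$ be the set of *limit actions*. These are the actions on which optimal play eventually settles, from some status quo in $\Gamma$, when the true function is $\hat\psi$.

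Vega-Redondo also requires marginal perceptions to be ordered by stochastic dominance according to a distance. I do not impose this. The impossibility results below hold a fortiori if it is added, but the priors I construct are not claimed to satisfy it. He allows non-Bayesian learning as well, and Theorem 3 extends to that case (see Remark 1).

Throughout, $\log$ is to base 2.

## 3. REVEALED PREFERENCE

Consider the following two conditions (see Chernoff [1954] and Moulin [1985]).

**Chernoff Axiom:** If $x\in\Gamma'\subseteq\Gamma$ and $x\in\eta(\Gamma)$, then $x\in\eta(\Gamma')$.

**Expansion Axiom:** $\eta(\Gamma)\cap\eta(\Gamma')\subseteq\eta(\Gamma\cup\Gamma')$.

Say that $B\subseteq X\setminus\{x\}$ *upsets* $x$ if $x\notin\eta(B\cup\{x\})$. Chernoff's Axiom states that supersets of upsetting sets are upsetting. The *order* of a pattern satisfying it is the largest size of a minimal upsetting set, or zero if there is none. Such a pattern satisfies Expansion exactly when its order is at most one. This is the case when $\delta=0$, since a myopic agent compares $x$ with each alternative separately.

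**Theorem 1:** *Let $0<\delta<1$. A pattern $\eta$ is rationalized by some environment if, and only if, it satisfies the Chernoff Axiom. The environment can be chosen to have a common prior and, if $\eta$ is never empty, to satisfy $\eta^*=\eta$.*

Proof: See the Appendix.

Expansion fails because a trial of one action can be worth making for what it reveals about another.

**Example 1: Two alternatives that upset the status quo only jointly**

Let $\delta=1/2$ and $\hat\psi(x)=1/2$. Each of $y$ and $z$ yields 1 with probability $5/16$ and 0 otherwise, and they never both yield 1. With only one of them available, the gain from moving is

$$\tfrac5{16}\cdot\tfrac12-\tfrac{11}{16}\cdot\tfrac14=-\tfrac1{64}.$$

With both available, a failure of $y$ is good news about $z$. Trying $z$ in that event adds $\tfrac12(\tfrac5{16}\cdot\tfrac12-\tfrac6{16}\cdot\tfrac14)=\tfrac1{32}$, so the gain becomes $1/64$.

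## 4. ROBUST INERTIA

Theorem 1 ignores how strongly the agent prefers to behave as she does. The next definition measures this.

**Definition 3:** *An environment rationalizes $\eta$ with **margin** $\gamma>0$ if, whenever $x\in\Gamma$ and $|\Gamma|\ge2$,*

$$G(x,\Gamma)\le-\gamma\ \text{ if }x\in\eta(\Gamma),\qquad G(x,\Gamma)\ge\gamma\ \text{ otherwise.}\tag{2}$$

*The supremum of these margins over all environments is denoted by $\gamma_\delta(\eta)$.*

A pattern sustained with margin $\gamma$ is unaffected by a one-off tax or subsidy on the first move that is smaller than $\gamma$, in the units of (1). Write

$$\pi_k=(1-\delta)\delta^{k-1}$$

for the weight of period $k$.

**Theorem 2:** *Let $0<\delta<1$ and $k\ge1$.*

*(i) For every $n$, each pattern that satisfies the Chernoff Axiom and has order at most $k$ is rationalized with margin $\pi_k/400$ by an environment with a common prior.*

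*(ii) Fix $x\in X$. For a family $\mathcal H$ of $k$-element subsets of $X\setminus\{x\}$, let $\eta_{\mathcal H}$ be the pattern in which $\mathcal H$ lists the minimal sets upsetting $x$, and no other action is ever upset. As $n\to\infty$, the proportion of families with $\gamma_\delta(\eta_{\mathcal H})\le\pi_k$ tends to one.*

Proof: See the Appendix.

Patience, which played no role in Theorem 1, thus determines how far Expansion can robustly fail. In part (i), the agent spends $k-1$ periods on trials that break even and collects a reward in period $k$. Part (ii) says that, for typical patterns, no beliefs do substantially better. The reason is that, up to an error of $\pi_k$, her gains on all $k$-element sets can be recorded in about $n^{k-1}$ bits, while $\mathcal H$ requires about $n^k$.

## 5. SIMPLE BEHAVIOR

Particular patterns of high order can be far more robust than typical ones. What sets them apart is that they have short descriptions.

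A *monotone formula* is a binary tree whose internal nodes are labelled "and" or "or". Each leaf is a logical constant or a statement "$y\in B$". Its *depth* is the length of its longest path from the root to a leaf.

**Definition 4:** *For a pattern $\eta$ satisfying the Chernoff Axiom, $D(\eta)$ is the least $D$ such that, for every $x$, the statement "$B$ upsets $x$" is expressed by a monotone formula of depth at most $D$.*

A formula of depth $D$ has at most $2^D$ leaves. Conversely, a monotone formula with $N$ leaves has a monotone equivalent of depth $O(\log N)$ (Wegener [1983]). Up to a constant factor, $D(\eta)$ is therefore the logarithm of the length of the rule that tells the agent when to move.

In the following results, $C$ denotes a constant that depends only on $\delta$.

**Theorem 3:** *Let $0<\delta<1$ and $0<\gamma\le1/2$. For every environment and status quo $x$, there is a monotone formula of depth at most*

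$$C\log(1/\gamma)\log(n/\gamma)$$

*that is true of $B$ whenever $G(x,B\cup\{x\})\ge\gamma$, and false whenever $G(x,B\cup\{x\})\le-\gamma$.*

Proof: See the Appendix.

**Theorem 4:** *Let $0<\delta<1$. Every pattern $\eta$ satisfying the Chernoff Axiom is rationalized with margin $2^{-C(D(\eta)+1)}$ by an environment with a common prior.*

Proof: See the Appendix.

Theorem 4, together with Theorem 3 applied at $\gamma=\gamma_\delta(\eta)/2$, gives the main conclusion.

**Corollary:** *Let $0<\delta<1$, let $\eta$ satisfy the Chernoff Axiom, and put $L=\log(2/\gamma_\delta(\eta))$. Then*

$$L/C\ \le\ D(\eta)+1\ \le\ C\,L\,(L+\log n).\tag{3}$$

*In particular, along any sequence of such patterns, $L$ is bounded by a polynomial in $\log n$ if, and only if, $D(\eta)$ is.*

The intuition for Theorem 3 is that only about $\log(1/\gamma)$ periods matter. In each of them the agent maximizes over available actions, which is an "or". She then averages over outcomes, which can be replaced by a vote among a small sample.

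For Theorem 4, the prior makes experimentation a walk down the formula. The agent picks the branch at each "or", chance picks it at each "and", and she is rewarded for arriving at an available action. Two difficulties arise. She can express her choices only by trying actions, and the prior cannot depend on which actions she has. Moreover, her knowledge depends on the set of actions tried and not on their order, so she cannot be forced to choose before seeing chance's reply. The construction gives an alphabet, with high probability, to every large enough choice set, and makes looking ahead costly in time.

**Remark 1: Non-Bayesian learning**

The proof of Theorem 3 uses only the Bellman equation, payoffs in $[0,1]$, and a law of motion for perceptions that does not depend on the choice set. It therefore covers noisy observations. It also covers, on a finite action set, the learning mechanisms of Vega-Redondo [1992], with $G$ computed from his Bellman equation (20), normalized as in (1). Theorem 4 needs only Bayes Rule. Hence (3) remains true if all these mechanisms are admitted.

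**Remark 2: Sharpness**

The left inequality in (3) is attained up to constants. Let $x$ have a single minimal upsetting set $B$, with $|B|=2^D\geq2$, and let nothing else be upset. Take an optimal strategy in (1) for $B\cup\{x\}$, starting with $y$. For $z\in B\setminus\{y\}$, let $t_z$ be the first date at which it uses $z$. Imitating it until then, without $z$, loses at most $E\,\delta^{t_z-1}$. The finite dates $t_z$ are distinct and at least 2. So any margin satisfies $2\gamma(|B|-1)\le\delta/(1-\delta)$, and $L\ge D-O(1)$.

The right inequality is also attained up to constants. There are at most $(n+3)^{2^{D+1}}$ inequivalent formulas of depth at most $D$. Hence, for $1\le k\le\log n$ and large $n$, some $\eta_{\mathcal H}$ has depth at least a constant times $k\log n$. Theorem 2(i) gives $L=O(k)$ for this pattern. I do not know whether the term $L^2$ is needed when $L$ is much larger than $\log n$.

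**Example 2: A robust pattern and a fragile one**

Suppose only $x$ is ever upset. First let it be abandoned exactly when at least half of the other actions are available. This pattern has order about $n/2$, but depth $O(\log n)$ by Valiant [1984]. It can therefore be sustained with margin $n^{-C}$.

Now let the other actions be the two-person teams that can be formed from an even number $v$ of workers. Let $x$ be abandoned exactly when the available teams include a perfect matching. Raz & Wigderson [1992] prove that monotone formulas for this property have depth at least a constant times $v$. By (3), no environment sustains the pattern with a margin above $2^{-\sqrt v/C}$, for large $v$. This is so although the property can be checked in polynomial time.

## APPENDIX

### Preliminaries

Fix $x$ and write $Y=X\setminus\{x\}$. An *auxiliary problem* consists of finite-valued random variables of two kinds:

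- gains $U_y\in[-1,1]$, for $y\in Y$;
- information $I_E$, for non-empty $E\subseteq Y$.

It is required that $I_{\{y\}}$ determine $U_y$, and that $I_E$ determine $I_{E'}$ for $E'\subseteq E$. Action $y$ pays $U_y$ and the status quo pays 0. The agent starts with no information, and knows $I_E$ once she has tried the set $E$. Let $Q(B,y)$ be her maximal normalized discounted payoff in $B\cup\{x\}$ when she starts with $y\in B$.

Given $\eta$, the problem *has margin* $\gamma$ if $\max_{y\in B}Q(B,y)$ is at least $\gamma$ when $B$ upsets $x$, and at most $-\gamma$ for every other non-empty $B$.

**Lemma 1:** *Let $\eta$ satisfy the Chernoff Axiom, and suppose that for each $x$ some auxiliary problem has margin $\gamma$. Then, for every $0<\gamma'<\gamma/3$, an environment with a common prior rationalizes $\eta$ with margin $\gamma'$. If $\eta$ is never empty, it can be chosen so that $\eta^*=\eta$.*

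Proof: Fix $x$ and regard each $I_E$ as an element of a finite cyclic group. Split it into shares $(p_{E,y})_{y\in E}$, drawn uniformly subject to having sum $I_E$. Given the original variables, do this independently for different $E$. The *tag* of $y$ is $(p_{E,y})_{E\ni y}$.

The tags of the actions in $E$ determine $I_E$. Conversely, condition on the original variables and the tags of $E$, and take $y\notin E$. A share $p_{F,y}$ with $F\subseteq E\cup\{y\}$ is determined by those tags and $I_{E\cup\{y\}}$. All other shares of $y$ are independent and uniform. An agent in the auxiliary problem can therefore simulate the tags by private randomization. Randomization does not raise her value, so observing tags yields the same values $Q(B,y)$ as observing the $I_E$.

Choose distinct numbers $\hat\psi(x)\in(2/5,3/5)$, $x\in X$. Let $\nu_x$ be the law of the outcome function

$$\psi(x)=\hat\psi(x),\qquad \psi(y)=\hat\psi(x)+U_y/3+e_y\quad(y\neq x).$$

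Here $e_y$ is a function of the tag of $y$, with $|e_y|<\varepsilon<1/15$. Choose it so that different tags give different outcomes, none equal to $\hat\psi(y)$. Outcomes then reveal tags. Under $\nu_x$, the gain from moving is within $\varepsilon$ of $\max_yQ(B,y)/3$.

Let the prior put weight $\kappa>0$ on $\hat\psi$ and $(1-\kappa)/n$ on each $\nu_x$. Conditioning on $\psi(x)=\hat\psi(x)$ leaves only $\nu_x$ and $\hat\psi$. Thus $\lambda_x\to\nu_x$ in total variation as $\kappa\to0$. Since payoffs are bounded, small $\varepsilon$ and $\kappa$ give margin $\gamma'$.

If $\eta$ is never empty, pick $x^1\in\eta(X)$, then $x^2\in\eta(X\setminus\{x^1\})$, and so on. Let $\hat\psi$ decrease along this list. By Chernoff's Axiom, the truly best action of every $\Gamma$ lies in $\eta(\Gamma)$. An agent starting in $\eta(\Gamma)$ stays forever. An agent starting at $x\notin\eta(\Gamma)$ moves at once and sees an outcome that is impossible under $\nu_x$. She thereby learns $\hat\psi$ and settles on the best action. Hence $\eta^*=\eta$. ∎

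Two devices are used to build auxiliary problems.

*Mixtures.* Let chance select one of several auxiliary problems, and let every $I_E$ reveal the selection. Then $Q(B,y)$ is the corresponding average of their values. The *loss problem* of size $\ell\in[0,1]$ has $U_y=-\ell$ for all $y$, so that $Q(B,y)=-(1-\delta)\ell$.

*Gambles.* A *gamble* pays $a\in(0,1]$ if $s_y=1$ (a success) and $-1$ if $s_y=0$. The bits $s_y$ are independent, each equal to 1 with probability $p$, where

$$pa=(1-\delta)(1-p).\tag{4}$$

Suppose every action used is such a gamble or pays 0. Put $\xi_y=a$ for a success, $\xi_y=-(1-\delta)$ for a failure, and $\xi_y=0$ for an action paying 0. The realized payoff of any strategy is at most

$$\sum_y\delta^{t_y-1}\xi_y,\tag{5}$$

where $t_y$ is the date of the first trial of $y$, and the sum runs up to and including the first success. Equality holds if she never repeats a failure and keeps the first success forever.

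By (4), a term of (5) has mean zero if the decision to make that trial does not depend on $s_y$. In particular, trying $y$ and keeping it only if it succeeds is worth zero. So $Q(B,y)\ge0$.

**Lemma 2:** *Let $\eta$ satisfy the Chernoff Axiom, let $k\ge1$, and put $h_k=\pi_k/32$. For each $x$ there is an auxiliary problem with $Q\ge0$ such that:*

*(a) if $B$ does not upset $x$, then $Q(B,y)=0$ for all $y\in B$;*

*(b) if $B$ contains an upsetting set of size at most $k$, then $Q(B,y)\ge h_k$ for some $y\in B$.*

Proof: An action that upsets $x$ alone pays 1 for sure. Put

$$a=1,\qquad p=\frac{1-\delta}{2-\delta},\qquad \rho=\min\Big\{1,\frac1{2pk}\Big\}.$$

Each other action is independently *live* with probability $\rho$. Live actions are gambles, and the rest pay 0. Let $I_E$ reveal the set of live actions, the bits $s_y$ for $y\in E$, and every bit $s_z$ such that $E\cup\{z\}$ upsets $x$.

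If $B$ does not upset $x$, no bit of an untried action in $B$ is ever revealed. All terms of (5) then have mean zero, which proves (a).

For (b), let $B'\subseteq B$ be a minimal upsetting set of size $j\le k$. The case $j=1$ is immediate, so take $j\ge2$. The agent starts with a fixed $y\in B'$ and keeps any success forever. She sets aside the first live action $z$ of $B'\setminus\{y\}$, in a fixed order, and stops experimenting if there is none. She tries the rest of $B'\setminus\{z\}$, learns $s_z$, and adopts $z$ at date $j$ if $s_z=1$. Otherwise she returns to $x$.

Only the term of $z$ in (5) has non-zero mean. Given the identity of $z$, the other actions succeed independently, each with probability at most $\rho p$. Her payoff is therefore at least

$$\delta^{j-1}p\,(1-\rho p)^{j-1}\big[1-(1-\rho)^{j-1}\big].\tag{6}$$

Since $\rho p\le1/(2k)$, we have $(1-\rho p)^{j-1}\ge1/2$. There are two cases.

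- If $j>k/2$, then $(j-1)\rho\ge1/4$, because $\rho\ge1/k$. The bracket in (6) is then at least $1-e^{-1/4}>1/8$.
- If $j\le k/2$, the bracket is at least $\rho$, while $\delta^{j-k}\ge\max\{1,(1-\delta)k/2\}\ge1/(4\rho)$.

In both cases (6) is at least $\delta^{k-1}p/16\ge h_k$. ∎

The last preliminary follows from Hoeffding's inequality and a union bound.

**Lemma 3:** *Let $f_1,\dots,f_N$ be measurable functions from a probability space to $[0,1]$, and let $m>\ln(2N)/(2\varepsilon^2)$. There are $m$ points over which the average of every $f_i$ is within $\varepsilon$ of its expectation.*

### Proof of Theorem 1:

A strategy available in a choice set is available in every larger one. Hence $G(x,\Gamma)$ is non-decreasing in $\Gamma$, which gives necessity.

For sufficiency, let $k\geq1$ bound the order of $\eta$. Mix the problem of Lemma 2, with equal probabilities, with the loss problem of size $h_k/(2(1-\delta))$. The mixture has margin $h_k/4$. Lemma 1 completes the proof. ∎

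### Proof of Theorem 2:

The preceding construction yields every margin below $h_k/12=\pi_k/384$. This proves (i).

For (ii), first let $k=1$. Trying an action once and returning shows that $G\ge-(1-\delta)$. So $\gamma_\delta(\eta_{\mathcal H})\le\pi_1$ unless $\mathcal H$ contains every singleton.

Now let $k\ge2$ and fix any environment. Consider choice sets $\Gamma=B\cup\{x\}$ with $|B|=k$. A *node of level $j$* is a history of $j$ distinct trials in $Y$, together with their outcomes. At a node, let $M$ be the best outcome known, including that of $x$, and let $\mu(y)$ be the expected outcome of $y$.

For $\Gamma$ containing the actions tried, let $W_\Gamma$ be the optimal value at the node and $Q_\Gamma(y)$ the value of trying $y$ next. Repeating a known action leaves beliefs unchanged, so

$$W_\Gamma=\max\Big\{M,\ \max_{y\in B\text{ untried}}Q_\Gamma(y)\Big\},\qquad Q_\Gamma(y)=(1-\delta)\mu(y)+\delta\,E\,W'_\Gamma,\tag{7}$$

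where $W'_\Gamma$ is the value at the next node.

Let $\Phi_\Gamma$ be the conditional expectation of $\max_{z\in\Gamma}\psi(z)$. At level $k-1$, one more trial reveals everything in $\Gamma$. Hence $\Phi_\Gamma-(1-\delta)\le W_\Gamma\le\Phi_\Gamma$ there. By iterated expectations, at level $k-2$ every untried $y\in B$ satisfies

$$\Big|Q_\Gamma(y)-(1-\delta)\mu(y)-\delta\Big(\Phi_\Gamma-\frac{1-\delta}2\Big)\Big|\le\frac{\delta(1-\delta)}2.\tag{8}$$

Put $\varepsilon=\pi_k/(2k+2)$. There are at most $n^k$ choice sets to consider, so Lemma 3 applies with $m=O(\log n)$, the constant depending on $k$ and $\delta$. Build a finite tree from the root as follows.

- At each node of level below $k-2$, and for each untried $y\in Y$, select $m$ successors. Their average of $W'_\Gamma$ must be within $\varepsilon$ of its expectation, for every relevant $\Gamma$.
- At each node of level $k-2$, select $m$ outcome functions. Their average of $\max_\Gamma\psi$ must be within $\varepsilon$ of $\Phi_\Gamma$, for every relevant $\Gamma$.

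Record $M$ and $\mu(\cdot)$ at all these nodes, together with the selected outcome functions, rounding every number down to a multiple of $\varepsilon$. The record has a fixed shape and $O((nm)^{k-1})$ entries. There are therefore at most $2^{O((n\log n)^{k-1})}$ possible records.

From the record, estimate $Q_\Gamma(y)$ at level $k-2$ by (8). The error is at most $\delta(1-\delta)/2+2\varepsilon$. Then work back to the root by (7), using sample averages. Each step turns an error bound $e\geq\varepsilon$ into $\delta e+\varepsilon$. Allowing for the rounding of $\hat\psi(x)$, the record determines every $G(x,\Gamma)$ to within

$$\pi_k/2+(k+1)\varepsilon=\pi_k.$$

If the environment rationalizes $\eta_{\mathcal H}$ with a margin above $\pi_k$, its record thus determines $\mathcal H$. There are $2^{\binom{n-1}{k}}$ families, so only a vanishing proportion of them can be so rationalized. ∎

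### Proof of Theorem 3:

For a perception $\lambda$ and a choice set $\Gamma\ni x$, write the Bellman equation as

$$W_\Gamma(\lambda)=\max_{y\in\Gamma}Q_\Gamma(\lambda,y),\qquad Q_\Gamma(\lambda,y)=(1-\delta)\mu(\lambda,y)+\delta\int W_\Gamma(\lambda')\,P(d\lambda'\mid\lambda,y).\tag{9}$$

Here $\mu\in[0,1]$ is the expected current payoff and $P$ is the law of the revised perception. Neither depends on $\Gamma$. Moreover,

$$G(x,\Gamma)=\max_{y\in\Gamma\setminus\{x\}}Q_\Gamma(\lambda_x,y)-\hat\psi(x).$$

Put $K=\lceil8/((1-\delta)\gamma)\rceil$ and $m=nK^2$. By Lemma 3, each pair $(\lambda,y)$ has successors $\lambda_1,\dots,\lambda_m$ whose average of $W_\Gamma$ is within $1/K$ of the integral in (9), for all $2^{n-1}$ sets $\Gamma$ at once. Set $w_0=0$ and define

$$q_t(\lambda,y,\Gamma)=\frac1K\Big\lfloor K\Big((1-\delta)\mu(\lambda,y)+\frac\delta m\sum_{i=1}^m w_{t-1}(\lambda_i,\Gamma)\Big)\Big\rfloor,\qquad w_t(\lambda,\Gamma)=\max_{y\in\Gamma}q_t(\lambda,y,\Gamma).\tag{10}$$

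If $w_{t-1}$ is uniformly within $e$ of $W$, then $q_t$ and $w_t$ are within $\delta e+2/K$ of $Q$ and $W$. Let $H$ be the least integer with $\delta^H\le\gamma/2$. Then

$$|q_H-Q|\le\delta^H+\frac2{K(1-\delta)}<\gamma.\tag{11}$$

I claim that, for every real $\theta$, the statements "$q_t\ge\theta$" and "$w_t\ge\theta$" are expressed by monotone formulas in $B=\Gamma\setminus\{x\}$ of depth $O(t\log(mK))$. The statements about $w_0$ are constants.

For the inductive step, $q_t$ is a non-decreasing function of the number of true statements among

$$w_{t-1}(\lambda_i,\Gamma)\ge j/K,\qquad 1\le i\le m,\quad 1\le j\le K.$$

For any $N\geq2$ and $J$, "at least $J$ of $N$ given statements are true" has a monotone formula of depth $O(\log N)$ (Ajtai, Komlós & Szemerédi [1983], Valiant [1984]). This handles $q_t$. Next, "$w_t\ge\theta$" is the disjunction over $y\in X$ of "$y\in\Gamma$ and $q_t(\lambda,y,\Gamma)\ge\theta$". This adds at most $\lceil\log n\rceil+1$ to the depth, and the claim follows.

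By (11), the required formula is the disjunction over $y\ne x$ of

$$y\in B\quad\text{and}\quad q_H(\lambda_x,y,\Gamma)\ge\hat\psi(x).$$

Its depth is $O(H\log(mK))$, which is at most $C\log(1/\gamma)\log(n/\gamma)$. ∎

### Proof of Theorem 4:

Fix $x$ and put $D=\max\{1,D(\eta)\}$. By Lemma 1, it suffices to find an auxiliary problem with margin $2^{-CD}$. If nothing upsets $x$, the loss problem of size 1 serves.

Otherwise the formula for "$B$ upsets $x$" is not constant, since the empty set upsets nothing. Remove its logical constants and, by duplicating subformulas, make it a complete binary tree of depth $D$ whose leaves are actions. Label the two children of each node 0 and 1.

*Step 1: A problem that tests the formula.*

Every action in $Y$ is a gamble with $p=1/2$ and $a=1-\delta$. Put

$$\beta=\delta/2,\qquad T=2D+1.$$

Fix a linear order on $Y$. Draw the following independently of each other and of the bits $s_y$:

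- for each action, a *type*, uniform on $\{0,1,*,\circ\}$, where 0 and 1 are called letters and $*$ a star;
- for each binary word $w$ of length between 1 and $D$, a fair bit $r_w$;
- a fair bit $c$.

Each word leads to a node of the formula. The empty word leads to the root. If $w_1\dots w_{i-1}$ leads to an "or" node, then $w=w_1\dots w_i$ leads to its child $w_i$. If it leads to an "and" node, then $w$ leads to its child $r_w$. For $w$ of length $D$, let $z(w)$ be the action at the leaf reached.

A set $E$ *opens* $w=w_1\dots w_i$ if its types, read in the order of $Y$, contain the subsequence

$$w_1*w_2*\cdots w_i*\ \underbrace{*\cdots*}_{D-i}.\tag{12}$$

This sequence has $D$ stars in all. A set that opens a word also opens its non-empty prefixes. Call $E$ *complete* if it opens a word of length $D$. Say that $E$ *wins* in either of two cases:

- $c=0$, $|E|\ge T$, and $E$ is complete;
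- $c=1$, $|E|\ge T+1$, and $E$ opens a word $w$ of length $D$ with $z(w)\in E$.

The information $I_E$ consists of:

- all the types, and the bits $s_y$ for $y\in E$;
- the bits $r_w$ for the words that $E$ opens;
- the bit $c$, if $E$ is complete;
- all the bits $s_y$, if $E$ wins.

Opening, completeness and winning pass to supersets. Also, $I_E$ determines which of them hold for each subset of $E$. So this is an auxiliary problem, and $Q\ge0$. Define

$$u=a\,E\,\beta^{T+c},\qquad g=a\,\beta^{T+1}2^{-2D-5},\qquad k=6\lceil5D+6+\log(1/\beta)\rceil.\tag{13}$$

Note that $2g\le u\le a\beta^T\le1$.

*Step 2: If $B$ upsets $x$ and $|B|>k$, then $Q(B,y)\ge u-g$ for every $y\in B$.*

The agent keeps any success forever. Her first trial reveals the types. She looks in $B\setminus\{y\}$ for a subsequence made of $D$ successive blocks $0\,1\,*$. If there is none, she stops experimenting.

In a greedy scan, each action supplies the next required symbol with probability $1/4$. Let $Z$ be binomial with parameters $k$ and $1/4$. The search fails with probability at most

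$$\Pr(Z<3D)\le2^{3D}E\,2^{-Z}=2^{3D}(7/8)^k\le2^{3D-k/6}.$$

If the search succeeds, she tries the $D$ stars of the subsequence. Then, for $i=1,\dots,D$, she tries one of the two letters in block $i$. The prefixes chosen so far are open, so she knows the current node of the formula. At an "or" she picks a child that is true of $B$, and at an "and" she picks either letter. The root is true of $B$, and hence so is every node reached. Thus $z(w)\in B$ for her final word $w$.

After these $T$ trials she has won if $c=0$. If $c=1$, she tries $z(w)$, or any new action if $z(w)$ was already tried, and wins at trial $T+1$. Having won, she adopts an untried successful action of $B$ if there is one, and otherwise returns to $x$. At least $k-T$ actions remain untried, so there is none with probability at most $2^{T-k}$.

In (5), only this final adoption has non-zero mean. Given the types and the bits $r$ and $c$, the preceding $T+c$ trials all fail with probability $2^{-(T+c)}$. Therefore

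$$Q(B,y)\ge u\,\big(1-2^{3D-k/6}-2^{T-k}\big)\ge u\,\big(1-\beta\,2^{-2D-5}\big)\ge u-g.$$

*Step 3: If $B$ does not upset $x$, then $Q(B,y)\le u-2g$ for every $y\in B$.*

Fix a pure strategy starting with $y$. Its *run* is the sequence of sets $E_1\subset E_2\subset\cdots$, with $|E_i|=i$, that it tries when every trial fails. The run is stopped at the first winning set. Let $\tau$ be the size of that set, with $\tau=\infty$ if there is none. The run depends only on the types, $r$ and $c$, and always $\tau\ge T+c$.

Until a set wins, the bits of untried actions are unknown, so the corresponding terms of (5) have mean zero. The later terms total at most $a\delta^\tau$. They are present only if the first $\tau$ trials fail, which has conditional probability $2^{-\tau}$. The expected payoff is thus at most $a\,E\,\beta^\tau$.

When $\tau>T+c$, we have $\beta^{T+c}-\beta^\tau\ge\beta^{T+1}/2$. By (13), it is therefore enough to show that

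$$\Pr(\tau>T+c)\ge2^{-2D-3}.\tag{14}$$

The formula is false of $B$. A false "or" has two false children, and a false "and" has at least one. Proceeding by word length, one can thus choose bits $r^*$ under which every word leads to a false node. Under $r^*$, no $z(w)$ belongs to $B$.

With probability $1/4$, the first action $y$ has type $\circ$. Fix any such assignment of types. In a complete set of size $T$ containing $y$, the other $2D$ actions spell exactly $w_1*\cdots w_D*$ for some $w$. Since (12) must use all $D$ stars, this set opens only prefixes of $w$.

Call a set containing $y$ *on track* if it is contained in a complete set of size $T$. Such a set opens at most $D$ words, and is complete only if its size is $T$. The sets of a run that are on track form an initial segment of it. Now consider the run produced by $r=r^*$ and $c=1$.

*Case A: This run contains no complete set of size $T$.* Its sets that are on track are all incomplete, so they do not reveal $c$. Being nested, they open at most $D$ words in total. With probability at least $2^{-D-1}$, the actual $r$ agrees with $r^*$ on these words and $c=0$. The actual run is then the same up to and including the trial that leaves the track, or until it ends. It has no complete set of size $T$, so $\tau>T=T+c$.

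*Case B: The set $E_T$ is complete, with word $w$.* The set $E_{T+1}$, if it exists, opens at most one other word $w'$ of length $D$. Indeed, if the new action is a letter, the stars are unchanged and at most one position offers a choice of letter. If it is not a letter, there are still exactly $D$ letters, and they spell $w$.

With probability at least $2^{-2D-1}$, the actual $r$ agrees with $r^*$ on all prefixes of $w$ and $w'$, and $c=1$. The actual run is then the same through trial $T+1$, or ends at $E_T$. Neither $z(w)$ nor $z(w')$ lies in $B$, so $\tau>T+1=T+c$.

In both cases the conditional probability is at least $2^{-2D-1}$. Multiplying by $1/4$ gives (14).

*Step 4: Small choice sets, and the final mixture.*

Put $\theta=h_k/2\le(1-\delta)/64$, with $k$ as in (13). Mix three problems:

- that of Lemma 2, with probability $1/2$;
- that of Step 1, with probability $\theta$;
- a loss problem, with probability $1/2-\theta$.

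Choose the size $\ell$ of the last so that

$$(1/2-\theta)(1-\delta)\,\ell=\theta\,(u-3g/2).$$

This gives $0\le\ell\le1/16$. The values of the mixture are as follows.

- If $B$ does not upset $x$, Lemma 2(a) and Step 3 give $Q(B,y)\le-\theta g/2$ for all $y\in B$.
- If $B$ upsets $x$ and $|B|>k$, Step 2 gives $Q(B,y)\ge\theta g/2$.
- If $B$ upsets $x$ and $|B|\le k$, Lemma 2(b) gives, for some $y\in B$,
$$Q(B,y)\ge\theta-\theta(u-3g/2)\ge\theta g/2.$$

The mixture therefore has margin $\theta g/2$. By (13), this is at least $2^{-CD}$ for a constant $C$ that depends only on $\delta$. ∎
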